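# A Linear Criterion for Splines with Convex Losses to Be Nearly Bayes

Claude

*Autonomous unpublished manuscript*

A spline fitted by least squares is the posterior mean of a Gaussian process. A spline fitted under inequality constraints, or with another convex loss, is only a posterior mode. Fix a Gaussian prior and $n$ linearly independent functionals. Let $\Gamma$ be the largest distance between mode and mean of one of these functionals, in posterior standard deviations, that convex losses on the individual functionals can produce. We prove that $\Gamma=n^{o(1)}$ if and only if $\kappa=n^{o(1)}$, where $\kappa$ is a Lebesgue constant of the weighted least squares problem. If a two-weight version of $\kappa$ is polylogarithmic in $n$, then so is $\Gamma$. The losses need not be smooth or finite. Examples include Tchebycheffian, Hermite–Birkhoff, thin-plate and graph splines.

## 1. Introduction

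Let $\mathscr H=\mathscr H_0\oplus\mathscr H_1$ be a real Hilbert space with $\dim\mathscr H_0<\infty$, and let $P_1$ be the projection onto $\mathscr H_1$. Let $N_1,\dots,N_n$ be linearly independent continuous linear functionals which do not all vanish on any nonzero element of $\mathscr H_0$. Given lower semicontinuous convex *losses* $V_i:\mathbb R\to(-\infty,\infty]$, call $\hat u$ a spline if it minimizes

$$\tfrac12\|P_1u\|^2+\sum_{i=1}^nV_i(N_iu).\tag{1.1}$$

We assume that (1.1) has a finite minimum, attained on a bounded set. In the classical case $\|P_1u\|^2=\int(Lu)^2$ for a differential operator $L$, and $N_iu=u(t_i)$.

Kimeldorf and Wahba [13] showed that, for interpolation and for quadratic losses, $\hat u$ is the best predictor of a Gaussian process $Y$. They also reduced the problem with constraints $y_i\le N_iu\le z_i$ to quadratic programming, but gave its solution no statistical meaning. The same difficulty arises for logistic, Poisson, quantile and hinge losses. If $\exp(-\sum V_i(N_iY))$ is read as a likelihood, the spline is a posterior mode, whereas the best predictor is the posterior mean.

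This paper asks for which priors and functionals the two are close, whatever the losses may be. Let $\Gamma$ be the least number such that

$$|N_r\hat u-E(N_rY\mid\text{data})|\le\Gamma\,\operatorname{sd}(N_rY\mid\text{data})\tag{1.2}$$

for all $r$ and all losses as above. A functional that is to be predicted but is not observed is put on the list with $V_r=0$. Thus $1+\Gamma^2$ is the largest factor by which the posterior mean squared error of the spline can exceed the optimum.

The answer depends only on the quadratic problem. With losses $\frac12w_i(N_iu-y_i)^2$, the fitted values are $H(w)y$ for a matrix $H(w)$, and the posterior standard deviations $\sigma_i(w)$ do not depend on $y$. Put

$$\kappa=\sup_w\max_r\frac1{\sigma_r(w)}\sum_i|H_{ri}(w)|\,\sigma_i(w).\tag{1.3}$$

If every datum is moved by at most one posterior standard deviation, no fitted value moves by more than $\kappa$ posterior standard deviations. Our main result is that, with $\Lambda=\log(en)$ and an absolute constant $A$,

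$$\frac{\kappa}{14}\le\Gamma\le\exp\Big(A\sqrt{\Lambda\log(2\kappa\Lambda)}\Big).\tag{1.4}$$

Hence, along any sequence of models, $\Gamma=n^{o(1)}$ if and only if $\kappa=n^{o(1)}$. We also define a two-weight constant $\kappa^*\ge\kappa$, again from the quadratic problem alone, and prove

$$\Gamma\le A\,\kappa^7(\kappa^*)^2\Lambda^5.\tag{1.5}$$

A factor growing with $n$ is unavoidable in both upper bounds. We do not know whether $\kappa$ alone gives a bound of the form (1.5).

The quadratic correspondence was developed further by Wahba [22, 23] and recently by Unser [21]. Bay, Grammont and Maatouk [1] identified the constrained spline as a limit of posterior modes and observed that it differs from the mean. Burger and Lucka [4] and Pereyra [18] showed that modes are Bayes estimates for Bregman losses. Gu [6] treated penalized likelihood splines through a Gaussian approximation. The nonasymptotic theory of such approximations [10, 11, 20] requires third derivatives that are small in relation to an effective dimension, which excludes hard constraints. Unimodality alone gives $\Gamma=O(n)$; see [17]. We know of no earlier condition that is necessary and sufficient in the above sense.

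Section 2 fixes notation. Section 3 proves the lower bound in (1.4), and shows that $\Gamma$ can be of order at least $\sqrt n$ for Hermite–Birkhoff data and for thin-plate splines. Section 4 bounds the average curvature of the losses by an entropy. Section 5 uses this to prove the upper bound in (1.4).

Section 6 proves (1.5). It gives polylogarithmic bounds for Tchebycheffian splines with point values on any design, for Matérn priors on separated designs in any dimension, and for first-order splines on lattice boxes of dimension at least two. Section 7 shows that (1.1) also determines the posterior standard deviations, up to powers of $\Gamma$.

## 2. The Quadratic Problem and the Posterior

Throughout, $A$ denotes an absolute constant that may change from line to line, and

$$\Lambda=\log(en),\qquad B=100\Lambda .$$

Define a nonnegative definite matrix $Q$ by $x'Qx=\min\{\|P_1u\|^2:N_iu=x_i\text{ for all }i\}$. The process $Y$ is the sum of the Gaussian process associated with $\mathscr H_1$ and an element of $\mathscr H_0$ with diffuse prior. A proper prior is the case $\mathscr H_0=\{0\}$. The vector $x=(N_iY)$ has prior density proportional to $\exp(-x'Qx/2)$. Its posterior density is proportional to $e^{-J}$, where

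$$J(x)=\tfrac12x'Qx+\sum V_i(x_i).$$

If $V_i$ is finite at only one point, that coordinate is fixed and the density refers to the other coordinates. The vectors $\hat x=(N_i\hat u)$ are the minimizers of $J$.

From now on $Q$ may be any nonnegative definite matrix, and $J$ is assumed to tend to infinity at infinity. The symbols $P$ and $E$ refer to the posterior. We write $h$ for the posterior mean, $C$ for the covariance matrix, and $\tau_i=C_{ii}^{1/2}$.

A vector of *weights* is a $w\ge0$ for which $Q+W$ is positive definite, where $W=\operatorname{diag}w$. Put

$$G=(Q+W)^{-1},\qquad H=GW,\qquad\sigma_i=G_{ii}^{1/2}.$$

With $\delta_r$ the $r$-th unit vector and $z=G\delta_r$, we have

$$y_r=z'Qy+\sum_iH_{ri}y_i\quad(y\in\mathbb R^n),\qquad z'Qz+\sum_iG_{ri}^2w_i=\sigma_r^2.\tag{2.1}$$

Let $\varrho_{ri}=G_{ri}/\sigma_r\sigma_i$, and let $\ell_i=w_i\sigma_i^2\le1$ be the *leverage* of $i$. The quantity maximized in (1.3) equals $\sum_i|\varrho_{ri}|\ell_i$. Letting $w_r\to\infty$ gives $\kappa\ge1$, while (2.1) and the Schwarz inequality give $\kappa\le\sqrt n$. The two-weight constant is

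$$\kappa^*=\sup_{w\le v}\max_r\frac1{\sigma_r(w)}\sum_i|G_{ri}(v)|\,w_i\,\sigma_i(w).\tag{2.2}$$

Neither constant changes if $Q$ or an individual functional is multiplied by a positive number.

We use three known results.

(a) Marginals of log-concave functions are log-concave [19].

(b) If a density is $\exp(-x'Mx/2)$ times a log-concave function, with $M$ positive definite, then its covariance matrix is at most $M^{-1}$ [3].

(c) Let $\xi$ be a real log-concave variable with mean $h$ and standard deviation $\tau>0$. Its density is at most $1/\tau$. Both $P(\xi\ge h)$ and $P(\xi\le h)$ are at least $1/e$, and $P(|\xi-h|>s\tau)\le e^{1-s}$ [15, Section 5]. Every mode lies within $\sqrt3\,\tau$ of $h$ [9].

In particular, (c) gives

$$P(\xi<c)\ge0.24\quad\text{and}\quad P(\xi>c)\ge0.24\qquad\text{if }|c-h|\le\tau/8.\tag{2.3}$$

Call the losses *regular* if each $V_i$ is strongly convex, has a Lipschitz derivative, and satisfies $V_i'(0)=0$.

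**Lemma 2.1.** *If $|h_r|\le K\tau_r$ for all regular losses and all $r$, then $\Gamma\le K$.*

*Proof.* Translate a given minimizer $\hat x$ to the origin by replacing $V_i(y)$ with $V_i(\hat x_i+y)-V_i(\hat x_i)+(Q\hat x)_iy$. By minimality and convexity, the new losses are nonnegative and vanish at $0$. The losses

$$\inf_z\{V_i(z)+k(y-z)^2/2\}+y^2/2k$$

are regular. As $k\to\infty$ they converge pointwise to $V_i$.

Let $J_1$ be formed from the infima with $k=1$. It is convex and nonnegative and has the same bounded zero set as $J$, so it grows at least linearly. If $V_i$ is finite only at $0$, the infimum equals $ky^2/2$. In such a coordinate substitute $y=y'/\sqrt k$, and note that $ky^2/2\ge y'^2/4+y^2/2$ for $k\ge2$. Dominated convergence now shows that the posterior means and variances converge to those of the original problem. ∎

For regular losses, integration by parts and (b) give

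$$Qh+F=0,\quad F_i=EV_i'(x_i),\qquad\qquad Q\le C^{-1}.\tag{2.4}$$

The last inequality implies $\operatorname{Var}(z'Qx)\le z'Qz$ for every $z$. Together with (2.1), this proves the following lemma.

**Lemma 2.2.** *For regular losses and any weights, $x_r-\sum_iH_{ri}x_i$ has standard deviation at most $\sigma_r$.*

## 3. Necessity of the Criterion

Nearly quadratic losses are enough to prove the lower bound.

**Theorem 3.1.** *For every $Q$, $\Gamma\ge\kappa/14$.*

*Proof.* Fix weights $w$ and an index $r$. Choose signs $\epsilon_i=\pm1$ with $\epsilon_iG_{ri}\ge0$. For $y$ in the box $0\le\epsilon_iy_i\le\sigma_i/2$, put $c=Hy$ and define losses by

$$V_i'(\xi)=w_i\big(\xi+\psi_i(\xi)\big)-b_i,\qquad\psi_i(\xi)=\tfrac12\epsilon_i\min\{|\xi-c_i|,\sigma_i\}.$$

Almost everywhere, the Hessian of $J$ lies between $\frac12G^{-1}$ and $\frac32G^{-1}$. By (b) and the Cramér–Rao inequality, for every vector $b$,

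$$\tfrac23G\le C\le2G.\tag{3.1}$$

The function $\log\int e^{-J}$ of $b$ has gradient $h$ and Hessian $C$. So there is a unique $b$ for which $h=0$, and it depends continuously on $y$. For this $b$, the identity $E\nabla J=0$ gives $b_i=w_iE\psi_i(x_i)$.

The map $y\mapsto(E\psi_i(x_i))_i$ sends the box continuously into itself. Take a fixed point, which exists by Brouwer's theorem. Since $\psi_i(c_i)=0$,

$$\nabla J(c)=(Q+W)c-Wy=0,$$

so $\hat x=c$. The density of $x_i$ is at most $1/\tau_i$, and $\tau_i/2\le\sigma_i$. Therefore

$$|y_i|\ge\frac12\int_0^{\tau_i/2}(1-2s/\tau_i)\,ds=\frac{\tau_i}8.$$

Using (3.1) twice, we obtain

$$\frac{\hat x_r-h_r}{\tau_r}=\frac1{\tau_r}\sum_i|H_{ri}||y_i|\ge\frac1{8\sqrt3\,\sigma_r}\sum_i|H_{ri}|\sigma_i.\qquad∎$$

In the next two examples, to *pin* a functional is to let its weight tend to infinity.

**Example 3.1 (Hermite–Birkhoff data).** Let $L=D^2$ on $[0,1]$. Take the functionals $u(0)$, $u(1)$ and $u'(j/2k)$ for $0\le j\le2k$. Pin $u(0)$ and the slopes with $j$ even. Then $Y'$ consists of $k$ independent Brownian bridges.

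Give each remaining slope the weight that makes its leverage $1/2$. The integral of a bridge then has a posterior correlation $\varrho_0>0$ with the value at its midpoint. By scaling, $\varrho_0$ does not depend on $k$. Since $Y(1)$ is the sum of the $k$ integrals, $\kappa\ge\varrho_0\sqrt k/2$. Thus $\Gamma$ is at least of order $\sqrt n$.

**Example 3.2 (thin-plate splines).** In the plane, take the prior whose generalized covariance is $|s-t|^2\log|s-t|$ and which is diffuse on affine functions. For $k\ge2$ use the values at $z_j=(j,0)$ and $z_j^\epsilon=(j,\epsilon)$, $1\le j\le k$, and at $t=(1,1)$. Put $s_\epsilon^2=2\epsilon^2\log(1/\epsilon)$ and

$$\xi_j=s_\epsilon^{-1}\big[Y(z_j^\epsilon)-Y(z_j)-\epsilon\{Y(t)-Y(z_1)\}\big].$$

These functionals annihilate affine functions. The bracketed terms have variances $s_\epsilon^2+O(\epsilon^2)$ and mutual covariances $O(\epsilon^2)$. Their covariances with fixed contrasts of the $Y(z_j)$ are $O(\epsilon)$.

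Pin the values at the $z_j$. Then $\theta=\epsilon Y(t)/s_\epsilon$ is diffuse and $Y(z_j^\epsilon)/s_\epsilon=\theta+\xi_j$. As $\epsilon\to0$, the $\xi_j$ become independent standard normal variables. Give each $\theta+\xi_j$ unit weight. In the limit $H_{\theta j}=1/k$, $\sigma_\theta^2=2/k$ and $\sigma_j^2\ge1/2$. Hence $\kappa\ge\sqrt k/3$ for small $\epsilon$, and again $\Gamma$ is at least of order $\sqrt n$. The mechanism is the accumulation of bias described by Neyman and Scott [16].

## 4. The Average Curvature of the Losses

In Sections 4 and 5, and in the proofs of Section 6, the losses are regular. Let $m_i$ be the posterior median of $x_i$, and put

$$p_i=E|V_i'(x_i)-V_i'(m_i)|=\int\min\{P(x_i<z),P(x_i>z)\}\,dV_i'(z)>0.\tag{4.1}$$

Let $\pi_i=\tau_ip_i$ and $\pi(S)=\sum_{i\in S}\pi_i$. For quadratic losses, $\pi_i$ is a constant multiple of the leverage. Leverages of functionals lying in a $k$-dimensional space sum to at most $k$. We need a stable version of this fact for general losses.

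**Lemma 4.1.** *Let $S$ be a set of indices. Suppose $\mathbb R^n$ is partitioned into countably many Borel sets, on each of which $x_i$ varies by at most $\tau_i/8$ for all $i\in S$. Then $\pi(S)$ is at most $16$ times the posterior entropy of the partition.*

*Proof.* Fix $c\in\mathbb R^n$. For $i\in S$ write $V_i=V_i^0+V_i^++V_i^-$, where

$$V_i^+(y)=\int_{z\ge c_i+\tau_i/4}(y-z)_+\,dV_i'(z),\qquad V_i^-(y)=\int_{z\le c_i-\tau_i/4}(z-y)_+\,dV_i'(z).$$

All three terms are convex. For $a\ge0$, form $J_a$ from $J$ by replacing $V_i^\pm(x_i)$ with $V_i^\pm(x_i\pm a\tau_i)$. This function is jointly convex in $(x,a)$. By (a), $Z(a)=Ee^{J-J_a}$ is log-concave. Moreover $Z(0)=1$, and

$$-Z'(0+)=\sum_{i\in S}\tau_i\,E\big[(V_i^+)'(x_i)-(V_i^-)'(x_i)\big]\ge\sum_{i\in S}\tau_i\int_{|z-c_i|\ge\tau_i/4}\min\{P(x_i<z),P(x_i>z)\}\,dV_i'(z).$$

Let $R_c=\{x:|x_i-c_i|\le\tau_i/8\text{ for all }i\in S\}$. On $R_c$ we have $J_{1/8}=J$. Hence

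$$-Z'(0+)\le-8\log Z(1/8)\le-8\log P(R_c).$$

Now draw $c$ from the posterior and take expectations. By (c), each fixed $z$ satisfies $|z-c_i|\ge\tau_i/4$ with probability at least $1/2$. The left side therefore has expectation at least $\pi(S)/2$. The set $R_c$ contains the member of the partition to which $c$ belongs, so the expectation of $-\log P(R_c)$ is at most the entropy. ∎

**Theorem 4.1.** *Let $\mathscr F$ be a $k$-dimensional space of linear functions of $x-h$. Suppose that for each $i\in S$ the distance in $L_2(P)$ from $x_i-h_i$ to $\mathscr F$ is at most $\tau_i/B$. Then $\pi(S)\le A\Lambda k$. If $k=0$, then $S$ is empty.*

*Proof.* The last assertion holds because $B>1$. For $k\ge1$, let $\xi_1,\dots,\xi_k$ be an orthonormal basis of $\mathscr F$. Write $x_i-h_i=\alpha_i'\xi+R_i$, where $|\alpha_i|\le\tau_i$ and $\operatorname{sd}R_i\le\tau_i/B$.

Partition $\mathbb R^n$ according to the nearest integers to $16\sqrt k\,\xi_j$, $j\le k$, and to $16R_i/\tau_i$, $i\in S$. On each set of the partition, $x_i$ varies by at most $\tau_i/16+\tau_i/16$.

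An integer variable of the first kind has absolute mean at most $16\sqrt k+1$. Since $k\le n$, its entropy is at most $A\Lambda$. By (c), an integer variable $q$ of the second kind satisfies

$$P(|q|\ge j)\le e^{1-jB/32}\le e\,(en)^{-3j},\qquad j\ge1.$$

The inequalities $-s\log s\le\sqrt s$ and $-s\log s\le1-s$ show that its entropy is at most $A/n$. Entropy is subadditive, so Lemma 4.1 applies and gives the result. ∎

For the uniform distribution on a polytope, the analogues of the $\pi_i$ are essentially the volumes of the cones over the facets. Theorem 4.1 may be viewed as an approximate form of the subspace concentration inequality of Henk and Linke [7] and Böröczky and Henk [2].

## 5. Sufficiency of the Criterion

We first show that the posterior mean solves a weighted least squares problem, with a right-hand side controlled by the $p_i$.

**Lemma 5.1.** *There are weights $v>0$ and vectors $f$, $f^\circ$ with $h=G(v)(f+f^\circ)$ such that*

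(i) *$|f_i|\le2Bp_i$, and $f_i=0$ unless $v_i\ge p_i/\tau_i$;*

(ii) *$\sum(f_i^\circ)^2/v_i\le4$;*

(iii) *$v_i=p_i/\tau_i$ whenever $|h_i|<\tau_i/8$;*

(iv) *$p_i\le v_i\max\{\tau_i,|h_i|\}$.*

*Proof.* By (2.4), it suffices to arrange $f_i+f_i^\circ=v_ih_i-F_i$ for each $i$. Drop the index, and suppose by symmetry that $h\ge0$. Write $F=F^+-F^-$, where $F^\pm$ are the means of the positive and negative parts of $V'(x)$.

*Case 1: $h<\tau/8$.* By (2.3), the integrand in (4.1) is at least $0.24$ between $0$ and the median $m$. Since $V'(0)=0$, we get $|V'(m)|\le p/0.24$, and so $|F|\le6p$. Take $v=p/\tau$, $f=vh-F$ and $f^\circ=0$.

*Case 2: $\tau/8\le h\le B\tau$.* For $z<0$ we have $P(x>z)\ge1/e$. Hence

$$F^-=\int_{z<0}P(x<z)\,dV'(z)\le ep.$$

Take $v=p/\tau+F^+/h$, $f=ph/\tau+F^-$ and $f^\circ=0$.

*Case 3: $h>B\tau$.* Let $e^{-U}$ be the density of $x$. By (a), $U-V$ is convex. By (c), $U$ is nonincreasing on $(-\infty,\tau]$. So for almost every $y<0$,

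$$-V'(y)=V'(0)-V'(y)\le U'(0+)-U'(y)\le-U'(y).$$

Integrating against $e^{-U}$ and using (c) again gives

$$F^-\le e^{-U(0)}\le\frac{P(0<x<\tau)}\tau\le\frac{e^{2-h/\tau}}\tau\le\frac1{nh}.$$

Take $v=F^+/h+1/(nh^2)$, $f=0$ and $f^\circ=F^-+1/(nh)$. Then $(f^\circ)^2/v\le4/n$. A median minimizes the mean absolute deviation, so $p\le F^++F^-\le vh$.

Properties (i)–(iv) follow in each case. ∎

Since $G(v)\le(\operatorname{diag}v)^{-1}$, property (ii) and the Schwarz inequality give

$$|(G(v)f^\circ)_r|\le2\sigma_r(v).\tag{5.1}$$

**Lemma 5.2.** *Let $w$ be weights such that $p_i\le Kw_i\sigma_i$ for all $i$, where $K\ge1$. Then $\sigma_r\le8\kappa K\tau_r$ for all $r$.*

*Proof.* Let $g=G\delta_r/\sigma_r$. Then $g_r=\sigma_r$, $g'Qg\le1$ and $\sum|g_i|p_i\le\kappa K$. Since $E\nabla J=0$,

$$E|g'\nabla J|\le\operatorname{sd}(g'Qx)+\sum|g_i|\,E|V_i'(x_i)-F_i|\le1+2\kappa K.$$

Let $\phi(y)$ be $(y-h_r)/2\tau_r$ truncated to $[-1,1]$. Chebyshev's inequality gives $E\phi'(x_r)\ge3/(8\tau_r)$. Integration by parts gives

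$$\sigma_rE\phi'(x_r)=E[\phi(x_r)\,g'\nabla J]\le3\kappa K.\qquad∎$$

It remains to exclude the possibility that some $\sigma_i(v)$ is far smaller than $\tau_i$. We do this by an iteration over level sets, in the manner of De Giorgi [5].

**Theorem 5.1.** *For every $Q$,*

$$\Gamma\le\exp\Big(A\sqrt{\Lambda\log(2\kappa\Lambda)}\Big).$$

*Proof.* Let $G$, $H$, $\sigma$ refer to the weights $v$ of Lemma 5.1. Put $R=64\kappa B$. For $b\ge1$ define

$$D(b)=\{i:\tau_i>b\sigma_i\},\qquad T(b)=\sum_{i\in D(b)}v_i\tau_i^2.$$

*Step 1.* We show that

$$T(Rb)\le AB^2\,\pi(D(b)).\tag{5.2}$$

Let $\tilde f$ agree with $f$ on $D(b)$ and vanish elsewhere, and put $y=G\tilde f$. For $i\notin D(b)$, property (i) gives $|f_i|\le2Bb\,v_i\sigma_i$. By the definition of $\kappa$ and (5.1),

$$|h_r-y_r|\le(2B\kappa b+2)\sigma_r\le4B\kappa b\,\sigma_r\qquad\text{for all }r.\tag{5.3}$$

Also, by (i),

$$\sum v_iy_i^2\le\tilde f'G\tilde f\le\sum_{i\in D(b)}f_i^2/v_i\le4B^2\pi(D(b)).$$

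If $r\in D(Rb)$, the right side of (5.3) is less than $\tau_r/16$. By (iii), either $v_r\tau_r^2=\pi_r$, or else $|h_r|\ge\tau_r/8$ and hence $\tau_r\le16|y_r|$. Summing over $D(Rb)$ proves (5.2).

*Step 2.* We show that

$$\pi(D(Rb))\le A\Lambda\,T(b)/b^2,\qquad\text{and }D(Rb)\text{ is empty if }T(b)\le b^2.\tag{5.4}$$

Let $X$ be the random vector with components $\sqrt{v_i}\,(x_i-h_i)$, $i\in D(b)$. Its covariance matrix has trace $T(b)$. Let $\mathscr F$ be the span of the principal components of $X$ with variance greater than $b^2$. Then $\dim\mathscr F\le T(b)/b^2$, and $\mathscr F=\{0\}$ if $T(b)\le b^2$.

For any $r$, write

$$x_r-h_r=\Big[x_r-h_r-\sum_iH_{ri}(x_i-h_i)\Big]+\sum_{i\notin D(b)}H_{ri}(x_i-h_i)+\alpha'X,\qquad\alpha_i=G_{ri}\sqrt{v_i}.$$

The first term has standard deviation at most $\sigma_r$, by Lemma 2.2. The second has standard deviation at most $\kappa b\sigma_r$. By (2.1), $|\alpha|\le\sigma_r$, so the third lies within $b\sigma_r$ of $\mathscr F$. Thus $x_r-h_r$ lies within $3\kappa b\sigma_r$ of $\mathscr F$. For $r\in D(Rb)$ this distance is less than $\tau_r/B$, and Theorem 4.1 gives (5.4).

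*Step 3.* Let $b_j=R^{2j+1}$ for $j\ge0$. Theorem 4.1 with $k=n$ gives $\sum\pi_i\le A\Lambda n$. Since $R\ge6400\Lambda$, it follows from (5.2) and (5.4) that, for an absolute constant $a$,

$$T(b_0)\le R^an,\qquad T(b_{j+1})\le R^aT(b_j)/b_j^2.$$

Therefore $T(b_j)\le nR^{a(j+1)-2j^2}$. This is at most $1$ for some $j\le A(1+\sqrt{\Lambda/\log R})$. By (5.4), $D(M)$ is then empty for $M=R^{2j+2}$. Now $\log R\le A\log(2\kappa\Lambda)$, and $\log R\le A\Lambda$ because $\kappa\le\sqrt n$. Hence

$$\log M\le A\sqrt{\Lambda\log(2\kappa\Lambda)}.$$

*Step 4.* Put $K=4B\kappa M$. We have $\tau_i\le M\sigma_i$ for all $i$. Taking $b=M$ in (5.3), so that $y=0$, gives $|h_i|\le K\sigma_i$. By (iv), $p_i\le Kv_i\sigma_i$. Lemma 5.2 then yields

$$|h_r|\le K\sigma_r\le8\kappa K^2\tau_r.$$

Lemma 2.1 completes the proof. ∎

Theorems 3.1 and 5.1 together prove (1.4).

## 6. Logarithmic Bounds

For the weights $p_i/\tau_i$, the iteration can be replaced by a single comparison. It uses a determinant maximization of the kind familiar from optimal design [12].

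**Lemma 6.1.** *Let $w_i=p_i/\tau_i$. Then $\tau_i\le A\kappa^3\Lambda^{3/2}\sigma_i(w)$ for all $i$.*

*Proof.* Let $G$, $H$, $\sigma$ refer to $w$. Choose $r$ to maximize $\tau_i/\sigma_i$, and call the maximum $M$. Put $a_i=|H_{ri}|\tau_i/\tau_r$. By the choice of $r$, $\sum a_i\le\kappa$. Let

$$N=36\kappa^3B^2,\qquad\bar w_i=(Na_i+1/n)/\tau_i^2.$$

Choose $\tilde w$ to maximize

$$\log\det(Q+\tilde W)-\sum\tilde w_i\tau_i^2/4B^2\qquad\text{subject to }0\le\tilde w\le\bar w.$$

The maximum is finite, so $\tilde w$ is a vector of weights. Write $\tilde\sigma=\sigma(\tilde w)$ and $S=\{i:\tilde w_i<\bar w_i\}$. The partial derivatives of the objective are $\tilde\sigma_i^2-\tau_i^2/4B^2$. Hence

$$\tilde\sigma_i\ge\tau_i/2B\quad\text{if }\tilde w_i>0,\qquad\qquad\tilde\sigma_i\le\tau_i/2B\quad\text{if }i\in S.\tag{6.1}$$

By Lemma 2.2 for $\tilde w$ and the first part of (6.1),

$$\tau_r\le(1+2\kappa B)\tilde\sigma_r\le3\kappa B\tilde\sigma_r.\tag{6.2}$$

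Next we bound $\pi(S)$. The matrix $\Omega=C^{1/2}\tilde WC^{1/2}$ has trace at most $N\kappa+1$. So at most $N\kappa+1$ of its eigenvalues exceed $1$. Let $\mathscr F$ be spanned by the components of $C^{-1/2}(x-h)$ along the corresponding eigenvectors. Since $Q\le C^{-1}$,

$$\tilde\sigma_i^2\ge\delta_i'C^{1/2}(I+\Omega)^{-1}C^{1/2}\delta_i\ge\tfrac12\operatorname{dist}(x_i-h_i,\mathscr F)^2.$$

By (6.1) and Theorem 4.1,

$$\pi(S)\le A\Lambda(N\kappa+1)\le A\kappa^4\Lambda^3.\tag{6.3}$$

Finally let $g=G(\tilde w)\delta_r/\tilde\sigma_r$. Then $g'(Q+\tilde W)g=1$, $g_r=\tilde\sigma_r$, and $|g_i|\le\tilde\sigma_i$. Apply (2.1), for the weights $w$, to $y=g$. The three resulting terms satisfy

$$|z'Qg|\le\sigma_r=\frac{\tau_r}M,$$

$$\sum_{i\notin S}|H_{ri}g_i|=\tau_r\sum_{i\notin S}\frac{a_i|g_i|}{\tau_i}\le\tau_r\sqrt{\frac\kappa N}=\frac{\tau_r}{6\kappa B},$$

$$\sum_{i\in S}|H_{ri}g_i|\le\frac1{2B}\sum_{i\in S}|G_{ri}|w_i\tau_i\le\frac{\tau_r\sqrt{\pi(S)}}{2BM}.$$

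The last two lines use the Schwarz inequality. The first of them also uses $\tilde w_i\ge Na_i/\tau_i^2$ for $i\notin S$. The sum of the three bounds is at least $\tilde\sigma_r$. Comparison with (6.2) gives $M\le6\kappa B+3\kappa\sqrt{\pi(S)}$, and (6.3) completes the proof. ∎

**Theorem 6.1.** *For every $Q$, $\Gamma\le A\kappa^7(\kappa^*)^2\Lambda^5$.*

*Proof.* Take $v$ from Lemma 5.1, and put $w_i=\min\{v_i,p_i/\tau_i\}$. Lowering weights increases standard deviations. So Lemma 6.1 gives $\tau_i\le M\sigma_i(w)$ with $M=A\kappa^3\Lambda^{3/2}\ge1$.

By (i), $|f_i|\le2BMw_i\sigma_i(w)$. By (2.2) and (5.1), $|h_r|\le K\sigma_r(w)$, where $K=4BM\kappa^*$. By (iv),

$$p_i\le w_i\max\{\tau_i,|h_i|\}\le Kw_i\sigma_i(w).$$

Lemma 5.2 gives $|h_r|\le8\kappa K^2\tau_r$, and Lemma 2.1 applies. ∎

**Example 6.1 (Tchebycheffian splines).** Let $L$ have order $m\ge1$ on $[0,1]$, with continuous coefficients and nonvanishing leading coefficient. This includes the operators of [13]. Let $N_iu=u(t_i)$ for distinct points $t_i$. The penalty is a positive multiple of $\int(Lu)^2+q_0(u)$, where $q_0$ is a nonnegative quadratic form in $u(0),\dots,u^{(m-1)}(0)$. Both the diffuse and the proper prior of [13] are of this form.

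We show that $\kappa^*$ is bounded in terms of $L$ alone. Consequently $\Gamma\le A_L\Lambda^5$ for every design and every smoothing parameter. In this example, all constants depend only on $L$, and we may take the multiple to be $1$.

For weights $w$, put

$$\mathscr E(u)=q_0(u)+\int_0^1(Lu)^2+\sum w_iu(t_i)^2.$$

For an interval $I$, put

$$\mathscr E_I(u)=\int_I(Lu)^2+\sum_{t_i\in I}w_iu(t_i)^2,\qquad|u|_I=\max_{j<m}|I|^{j-m+1/2}\sup_I|u^{(j)}|.$$

We claim that there are constants $K\ge2$ and $c>0$ such that

$$\sum_{t_i\in I}\ell_i\ge K\quad\text{implies}\quad\mathscr E_I(u)\ge c\,|u|_I^2\ \text{ for all }u.\tag{6.4}$$

Rescale $I$ to unit length. The coefficients of $L$ remain bounded. By Gronwall's inequality, $|u|_I$ and $\|u^{(m)}\|_{L_2(I)}$ are controlled by $\|Lu\|_{L_2(I)}$ and the derivatives of order less than $m$ at any one point.

Suppose that $|\phi|_I=1$ and $\mathscr E_I(\phi)<c$, with $c$ small. At each point, some derivative of $\phi$ of order less than $m$ is bounded away from zero. These derivatives are uniformly Hölder continuous. So $I$ splits into boundedly many pieces, on each of which a single derivative $\phi^{(k)}$, $k<m$, is bounded away from zero.

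Let $Z$ consist of the endpoints of the pieces and the zeros of $\phi,\dots,\phi^{(k-1)}$ in each piece. By Rolle's theorem, $Z$ has bounded cardinality. Between points of $Z$ these lower derivatives are monotone and of one sign. Integrating $k$ times gives $|\phi(s)|\ge c'\operatorname{dist}(s,Z)^{m-1}$.

If $u$ and its first $m-1$ derivatives vanish on $Z$, Taylor's formula therefore gives

$$|u(s)|\le A_L|\phi(s)|\,\mathscr E(u)^{1/2},\qquad s\in I.$$

The total leverage of $I$ is the trace of the form $\sum_{t_i\in I}w_iu(t_i)^2$ relative to $\mathscr E$. On the subspace just described, this trace is at most $A_L^2c$. The form is at most $\mathscr E$ and the subspace has codimension $m|Z|$, so the full trace is at most $A_L^2c+m|Z|$. This proves (6.4).

Now let $v\ge w$, and let $\mathscr E^v$ denote the energy for the weights $v$, and also its bilinear form. Define $g$ by $\mathscr E^v(g,u)=u(t_r)/\sigma_r(v)$ for all $u$. Then $\mathscr E^v(g)=1$ and $g(t_i)=G_{ri}(v)/\sigma_r(v)$.

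Group the points to the right of $t_r$ into consecutive blocks whose $w$-leverage lies in $[K,K+1]$, except that the last may have less. Let $I_k$ be the interval spanned by the $k$-th block. Let $e_k$ be the part of $\mathscr E^v(g)$ lying to the right of $I_k$, with $e_0=1$.

For a full block, take a smooth cutoff $\chi$ rising from $0$ to $1$ within $I_k$, with $\chi^{(j)}=O(|I_k|^{-j})$. Then $\mathscr E^v(g,\chi g)=0$. By Leibniz's rule and (6.4),

$$e_k\le A_L\|Lg\|_{L_2(I_k)}\,|g|_{I_k}\le A_L'(e_{k-1}-e_k).$$

So $e_k$ decays geometrically. By the Schwarz inequality, the $k$-th block contributes at most $\sqrt{(K+1)e_{k-1}}$ to $\sum|g(t_i)|w_i\sigma_i(w)$. The left side is treated in the same way, with $q_0(g)$ included in the outer energy. The point $t_r$ contributes at most $1$. Since $\sigma_r(v)\le\sigma_r(w)$, this bounds $\kappa^*$.

**Example 6.2 (separated designs in any dimension).** Let the points $t_i\in\mathbb R^d$ be at mutual distance at least $\delta$. Suppose that the covariance matrix of the values $Y(t_i)$ is at least $cI$, and that its entries are bounded by $c^{-1}e^{-c|t_i-t_j|}$. A Matérn kernel of any smoothness has these properties, with $c$ depending on the kernel, $d$ and $\delta$ [24, Chapter 12].

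The inverse of such a matrix also decays exponentially (compare [8]). Indeed, conjugation by $\operatorname{diag}(e^{\eta|t_i-t_r|})$ changes the matrix by $O(\eta)$ in norm. Apply this first to the covariance matrix, and then to $D(Q+\operatorname{diag}v)D$ with $D=\operatorname{diag}(1+v_i)^{-1/2}$. We obtain

$$|G_{ri}(v)|\le A'\sigma_r(v)\sigma_i(v)\,e^{-\eta|t_r-t_i|},$$

uniformly in $v$. For $w\le v$ we have $w_i\sigma_i(v)\sigma_i(w)\le1$. Hence $\kappa^*$ is bounded, and $\Gamma=O(\Lambda^5)$, with constants depending on $c$, $d$ and $\delta$.

**Example 6.3 (first-order graph splines).** Let $Q$ be nonsingular, with nonpositive off-diagonal entries and nonnegative row sums. Put $\Delta=\max Q_{ii}$ and $s^2=\max(Q^{-1})_{ii}$. The entries of $G(w)$ are nonnegative and decrease with $w$, so $\kappa^*=\kappa$.

The rows of $H$ sum to at most $1$, and

$$1-H_{rr}=(GQ)_{rr}\le\min\{1,\Delta\sigma_r^2\}\le\sqrt\Delta\,\sigma_r.$$

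Hence $\kappa^*\le1+s\sqrt\Delta$. For the Laplacian of a box in $\mathbb Z^d$ with zero boundary values, this is $O(\sqrt\Lambda)$ if $d=2$ and $O(1)$ if $d\ge3$. In both cases $\Gamma$ is polylogarithmic in $n$.

**Example 6.4 (a factor growing with $n$ is needed).** Let $x_i=\zeta+\eta_i$, with $\zeta$ and the $\eta_i$ independent and standard normal. Then $Q=I-\mathbf{11}'/(n+1)$, and Example 6.3 gives $\kappa^*\le1+\sqrt2$.

Impose the constraints $x_i\ge0$ for $i<n$. The spline is zero, and $\tau_n\le\sqrt2$. The posterior law of $\zeta$ is that of the maximum of $n$ independent standard normal variables. So $h_n\sim\sqrt{2\log n}$, and $\Gamma$ is at least of order $\sqrt{\log n}$. This is a simple instance of entropic repulsion; see, for example, [14].

## 7. Prediction Error and Error Bars

The losses are again arbitrary. Let $\omega_r$ be the length of the interval of values $N_ru$, as $u$ ranges over the functions at which (1.1) exceeds its minimum by at most $1$. For interval constraints, $\omega_r$ can be found by convex quadratic programming. Bounds on $\Gamma$ show that it measures the posterior uncertainty.

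**Theorem 7.1.** *For all losses and all $r$,*

$$E(N_rY-N_r\hat u)^2\le(1+\Gamma^2)\tau_r^2,\qquad\frac{\tau_r}{A\Gamma^2}\le\omega_r\le A\Gamma\tau_r.$$

*Proof.* The first assertion restates (1.2). For the second, drop the index and suppose $\tau>0$, since otherwise $\omega=0$ as well. Translate so that $\hat x=0$, and put

$$\Phi(y)=\min\{J(x):x_r=y\}-J(0).$$

This function is convex and nonnegative, and $\Phi(0)=0$. Adding a convex function $a$ to $V_r$ adds $a$ to $\Phi$ and multiplies the density of $x_r$ by a constant times $e^{-a}$. The modified problem is again subject to (1.2). Recall that $\Gamma\ge1/14$.

First take $a(y)=\mp y/2\tau$. By (c), the new posterior is proper, its mean is within $A\tau$ of $h$, and its standard deviation is at most $A\tau$. So a minimizer $y_\pm$ of $\Phi+a$ satisfies $|y_\pm|\le A\Gamma\tau$. Since $\pm1/2\tau$ is a subgradient of $\Phi$ at $y_\pm$, we have $\Phi>1$ outside $[y_--2\tau,\,y_++2\tau]$. This proves the upper bound.

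Next choose $c=h\pm\tau/8$ with $|c|\ge\tau/8$. Let $e^{-U}$ be the density of $x_r$. If $\gamma\neq0$ is a subgradient of $U$ at $c$, then one of the two tails at $c$ has probability at most $e^{-U(c)}/|\gamma|$. So (2.3) and (c) give $|\gamma|\le5/\tau$.

Take $a(y)=K^2(y-c)^2/2\tau^2$ with $K=32(7+\Gamma)$. The new marginal density has its mode within $5\tau/K^2$ of $c$. By (b), its standard deviation is at most $\tau/K$. By (c), its mean is therefore within $7\tau/K$ of $c$.

By (1.2), the minimizer $y$ of $\Phi+a$ lies within $\tau/32$ of $c$. Thus $|y|\ge\tau/16$, and $\Phi$ has a subgradient of modulus at most $K^2/\tau$ at $y$. By convexity, $\Phi(\theta y)\le\theta|y|K^2/\tau$ for $0\le\theta\le1$. Hence $\omega\ge\tau/K^2$. ∎

In particular, if $\kappa=n^{o(1)}$, then for all convex losses the spline has posterior mean squared error within a factor $n^{o(1)}$ of the optimum, and $\omega_r$ is within a factor $n^{o(1)}$ of the posterior standard deviation. If $\kappa\ge n^\epsilon$, Theorem 3.1 gives nearly quadratic losses for which the mean squared error of the spline at some functional exceeds the optimum by a factor of order at least $n^{2\epsilon}$.
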